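# A RANDOMIZED HALLEY METHOD FOR THE POLAR DECOMPOSITION WITH A STEP COUNT INDEPENDENT OF CONDITION NUMBER AND DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of steps taken by the QR-based dynamically weighted Halley (QDWH) iteration grows with the condition number, and no choice of scalar weights bounds it over all matrices. We give a randomized method whose step count depends only on the tolerance $\epsilon$. In exact arithmetic, it computes the unitary polar factor of any nonsingular $n\times n$ matrix to 2-norm error $\epsilon$ with probability at least $1-\epsilon$. It uses $\lceil\log_3(11\ln^2(100/\epsilon))\rceil$ QDWH steps, five further QR decompositions without pivoting, and 31 matrix products, all on matrices of order $O(n)$. Nine steps suffice for $\epsilon=10^{-16}$, whatever the dimension and the condition number. A lower bound for $n=3$ shows that the order $\log\log(1/\epsilon)$ is optimal when each matrix operation is accompanied by $O(n^2)$ scalar operations. Rounding errors are not analyzed.

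**Key words.** polar decomposition, Halley's iteration, QR decomposition, inverse free methods, randomized algorithms, lower bounds

**AMS subject classifications.** 15A23, 65F30, 65Y20

## 1. Introduction.

A nonsingular matrix $A\in\mathbb C^{n\times n}$ has a unique polar decomposition
$$A=UH, \tag{1.1}$$
with $U$ unitary and $H$ Hermitian positive definite [12]. We ask how many QR decompositions and matrix products are needed to approximate $U$.

Nakatsukasa, Bai, and Gygi [14] introduced the dynamically weighted Halley (DWH) iteration and its QR-based form, QDWH. Their main theorem states that it converges globally with asymptotically cubic rate. For the tolerance $10^{-16}$ and $\kappa_2(A)\le10^{16}$, it takes at most six steps, against nine for the scaled Newton iteration of Byers and Xu [4]. Nakatsukasa and Higham [16] proved backward stability when the QR decompositions are suitably pivoted. Nakatsukasa and Freund [15] identified the DWH iterates with Zolotarev's best rational approximations to the sign function. They also reduced the six steps to two, each containing up to eight decompositions.

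In general, QDWH reaches the error $\epsilon$ after
$$\log_3\ln(4\kappa_2(A))+\log_3\ln(8/\epsilon)+O(1) \tag{1.2}$$
steps. The Zolotarev iterations do not lower the order of this count of decompositions. Newton's iteration with optimal scaling terminates in at most $n$ steps [13], which trades the condition number for the dimension. These methods, like the recent polynomial ones [1, 8], apply one scalar function to all singular values, and section 2 shows that the degree of such a function cannot be bounded over all matrices. Algorithms based on tridiagonal reduction, such as [18], are designed for a different measure, the total number of arithmetic operations.

We remove the first term of (1.2) without introducing any dependence on $n$. Theorem 5.3 shows that $2\log_3\ln(100/\epsilon)+4$ QDWH steps and a fixed number of other matrix operations suffice for every $A$. No estimates of singular values have to be supplied. To our knowledge, no earlier bound is independent of both $n$ and $\kappa_2(A)$. Theorem 6.1 shows that the remaining dependence on $\epsilon$ has the right order.

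The idea is to give different parts of the spectrum different weights. We reduce $A$ to a graded triangular matrix and express its polar factor through those of overlapping diagonal blocks, each scaled separately. A block is then either conditioned well enough for QDWH, or so small that all blocks of this kind can be finished by one QR decomposition.

Our results concern exact real arithmetic. A *scalar operation* is an arithmetic operation, a square root, a comparison, or the drawing of a standard normal number. Constants that depend only on $\epsilon$ are precomputed. The method is randomized and works to a prescribed tolerance. It uses matrices larger than $A$ by a constant factor, and we claim no saving in flops.

Section 2 reviews the DWH iteration and the limits of scalar weights. Section 3 gives the splitting formula, and section 4 shows where to split. Section 5 contains the algorithm and the main theorem, section 6 the lower bound, and section 7 the conclusion. An integral estimate is proved in Appendix A.

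We write $\|\cdot\|$ for the 2-norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\operatorname{polar}(X)$ for the unitary polar factor of $X$. The orthogonal projector onto the first $k$ coordinates is $P_k$. All QR decompositions are unpivoted. We use twice the following consequence of Jensen's inequality: for positive definite $M$, a unit vector $x$, and $0<s\le1$,
$$\|M^sx\|\le\|Mx\|^s. \tag{1.3}$$

## 2. Halley's method with scalar weights.

### 2.1. The DWH iteration.

Suppose that the singular values of $X_0$ lie in $[\ell_0,1]$, where $0<\ell_0<1$. The DWH iteration is
$$X_{k+1}=X_k(a_kI+b_kX_k^HX_k)(I+c_kX_k^HX_k)^{-1}, \tag{2.1}$$
with weights determined by $\ell_0$ through [14, (3.14)–(3.16)]. For $c>0$ we have [14, Theorem 4.1]
$$\begin{bmatrix}cX\\ I\end{bmatrix}=\begin{bmatrix}Q_1\\Q_2\end{bmatrix}R\quad\Longrightarrow\quad Q_1Q_2^H=cX(I+c^2X^HX)^{-1}. \tag{2.2}$$
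A QDWH step therefore costs one QR decomposition, one product, and a matrix addition.

THEOREM 2.1 (see [2, 15]). *The DWH iterates satisfy*
$$\|X_k-\operatorname{polar}(X_0)\|\le 8\exp\left(-\frac{\pi^2\,3^k}{2\ln(4/\ell_0)}\right). \tag{2.3}$$

Indeed, by [15], $k$ steps apply the best rational approximation of degree $3^k$ to the sign function on $[-1,-\ell_0]\cup[\ell_0,1]$, rescaled to have maximum 1 on $[\ell_0,1]$. By [2, section 3], its error $E$ before rescaling is at most half the right side of (2.3). After rescaling, its values on $[\ell_0,1]$ lie in $[(1-E)/(1+E),1]$.

### 2.2. A limit on scalar weights.

The next result applies even to weights chosen with full knowledge of $A$.

PROPOSITION 2.2. *Let $\sigma_i=4^{1-i}$ for $1\le i\le n$. If an odd real rational function $f$ of degree $d$ satisfies $|f(\sigma_i)-1|\le1/2$ for all $i$, then $d\ge n/4$.*

*Proof.* Since $f$ is odd, $(1-f(x))/(1+f(x))=\pm w(x)/w(-x)$ for a polynomial $w$ of degree at most $d$. Hence $|w(\sigma_i)/w(-\sigma_i)|\le1/3$. For a zero $z$ of $w$, put $\rho_i=\min\{\sigma_i/|z|,|z|/\sigma_i\}$. At most one $i$ has $\rho_i>1/2$. Discarding this index for every $z$ leaves at least $n-d$ indices, and for these
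$$\ln\left|\frac{\sigma_i+z}{\sigma_i-z}\right|\le\ln\frac{1+\rho_i}{1-\rho_i}\le2\rho_i\ln3,\qquad \sum_i\rho_i\le\frac43.$$
Summing over the zeros and the remaining indices gives $n-d\le 8d/3$. ∎

Thus for $A=\operatorname{diag}(\sigma_i)$, any iteration of the form (2.1) needs $\log_3(n/4)=\log_3\ln\kappa_2(A)-O(1)$ steps to reach the error $1/2$. A Zolotarev step with $s$ decompositions has degree $2s+1\le3^s$, so the same bound holds for the total number of decompositions in those methods.

## 3. Splitting a triangular matrix.

From now on $0<\delta\le1/100$. Matrices are real until Theorem 5.3. Let $R$ be a nonsingular upper triangular matrix of order $N$. A *cut* of $R$ is a triple $(k,\alpha,\beta)$ with $0\le k\le N$ and $\alpha\ge\beta>0$ such that
$$\|R(I-P_k)\|\le\alpha,\qquad\|P_kR^{-1}\|\le1/\beta. \tag{3.1}$$
Cuts $(k_i,\alpha_i,\beta_i)$, $1\le i\le r$, are *separated* if $k_i\le k_{i+1}$ and $\alpha_{i+1}\le\delta^2\beta_i$ for all $i<r$. To *split* a matrix at some cuts is to keep only its diagonal blocks in the partition defined by their positions $k_i$.

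Splitting does not increase the norm, and it commutes with multiplication by $P_k$. For triangular matrices it also commutes with inversion. This has two consequences.

- Every cut of $R$ is a cut of each matrix obtained by splitting $R$.
- If $k_i<k_h$, the diagonal block with indices $k_i+1,\dots,k_h$ has its singular values in $[\beta_h,\alpha_i]$.

Write $R=UH$ and $\phi(x)=x/(1+x^2)$. For $t>0$ define
$$F_R(t)=(tR^{-T}+R/t)^{-1}=\phi(H/t)U^T.$$
Since $\int_0^\infty\phi(x/t)\,dt/t=\pi/2$ for $x>0$, we have the standard representation [12]
$$\operatorname{polar}(R)^T=\frac2\pi\int_0^\infty F_R(t)\,\frac{dt}t. \tag{3.2}$$
A cut has little effect on the integrand when $t$ is far from $[\beta,\alpha]$. The following form of this fact, proved in Appendix A, involves neither $N$ nor the number of cuts.

LEMMA 3.1. *Let $R'$ be $R$ split at a family of separated cuts. If a measurable set $\mathcal I\subset(0,\infty)$ meets none of the intervals $(\delta\beta_i,\alpha_i/\delta)$, then*
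$$\left\|\int_{\mathcal I}(F_R(t)-F_{R'}(t))\,\frac{dt}t\right\|\le25\delta.$$

THEOREM 3.2. *Given separated cuts of $R$, let $R_o$, $R_e$, and $R_a$ be $R$ split at the odd-numbered cuts, the even-numbered cuts, and all the cuts, respectively. Then*
$$\|\operatorname{polar}(R)-\operatorname{polar}(R_o)-\operatorname{polar}(R_e)+\operatorname{polar}(R_a)\|\le64\delta.$$

*Proof.* The intervals $(\delta\beta_i,\alpha_i/\delta)$ are pairwise disjoint. Let $\mathcal I$ be the union of those with $i$ odd. On $\mathcal I$, apply Lemma 3.1 with the even cuts to $F_R-F_{R_e}$ and to $F_{R_o}-F_{R_a}$. On the complement, apply it with the odd cuts to $F_R-F_{R_o}$ and to $F_{R_e}-F_{R_a}$. By (3.2), the total is at most $(2/\pi)100\delta<64\delta$. ∎

The pattern of two overlapping families of blocks corrected by their overlaps resembles the decomposition of lattice time evolution by Haah, Hastings, Kothari, and Low [9]. Here the role of distance is played by the logarithm of a ratio of singular values.

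## 4. Choosing the cuts.

We fix $q=2^{11}$ and $\theta=2/q=2^{-10}$.

### 4.1. Random triangularization.

For a nonsingular $X$ of order $N$, draw an $N\times N$ matrix $G$ with independent standard normal entries. Compute the QR decompositions
$$(X^TX)^{q/2}G=VR_0,\qquad XV=QR. \tag{4.1}$$
With repeated squaring this takes 13 products, and $X=QRV^T$. The procedure combines the randomized URV decomposition [7] with powering, as in the QLP decomposition [19] and in [10]. The next lemma is the oversampling argument of [10], applied at all indices at once. Put
$$\omega(j)=\left(\frac{3N}{\delta j}\right)^\theta.$$

LEMMA 4.1. *With probability at least $1-4\delta$, the following hold for all $1\le a\le k\le b\le N$:*
$$\|R(I-P_{k-1})\|\le\omega(k-a+1)\,\sigma_a(X),\qquad\|P_kR^{-1}\|\le\frac{\omega(b-k+1)}{\sigma_b(X)}. \tag{4.2}$$
*In particular,*
$$\sigma_b(X)/\omega(b-k+1)\le|r_{kk}|\le\omega(k-a+1)\,\sigma_a(X). \tag{4.3}$$

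*Proof.* By the orthogonal invariance of $G$, we may assume $H=(X^TX)^{1/2}=\operatorname{diag}(\sigma_i)$. Let $G_{a,b}$ be the leading $a\times b$ submatrix of $G$, and let $j=|a-b|+1$. A bound of Chen and Dongarra [5], in the form of [10, Proposition A.3], gives
$$\Pr\{\sigma_{\min}(G_{a,b})<\tau\}\le(e\sqrt N\,\tau/j)^j.$$
When $\min\{a,b\}=1$, this follows instead by multiplying the largest value of the normal density by the volume of a ball.

For $\tau=\delta j^2/(eN^{3/2})$ the bound is at most $\delta^jj/N$. Each $j$ belongs to at most $2N$ pairs $(a,b)$, so these probabilities sum to at most $2\delta/(1-\delta)^2<3\delta$. Also $\mathbb E\|G\|\le2\sqrt N$ [10, Proposition 10.1], so $\|G\|\le2\sqrt N/\delta$ except with probability $\delta$. With probability at least $1-4\delta$, therefore, all pairs satisfy
$$\frac{\|G\|}{\sigma_{\min}(G_{a,b})}\le2e\left(\frac N{\delta j}\right)^2\le\omega(j)^q-1. \tag{4.4}$$

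Let $y$ be a unit vector orthogonal to the first $k-1$ columns of $V$, and let $z=H^qy$. Then $G_{N,k-1}^Tz=0$. Write $z'=P_{a-1}z$ and $z''=z-z'$. We have $\|z''\|\le\sigma_a^q$ and, if $a>1$,
$$\sigma_{\min}(G_{a-1,k-1})\|z'\|\le\|G\|\,\|z''\|.$$
Hence $\|z\|\le(\omega(k-a+1)\sigma_a)^q$. By (1.3), $\|Xy\|=\|Hy\|\le\|z\|^{1/q}$, which proves the first inequality.

Now let $y$ be a unit vector in the span of the first $k$ columns of $V$. Then $H^{-q}y=G_{N,k}w$ for some $w$, and the first $b$ rows give $\|G_{b,k}w\|\le\sigma_b^{-q}$. By (4.4), $\|H^{-q}y\|\le(\omega(b-k+1)/\sigma_b)^q$. The second inequality follows from (1.3) and $\|P_kR^{-1}\|=\|H^{-1}VP_k\|$. The $(k,k)$ entries of $R$ and $R^{-1}$ give (4.3). ∎

### 4.2. Thresholds and padding.

Lemma 4.1 gives a sharp cut in the middle of a large cluster of equal singular values. We create such clusters by appending a diagonal matrix to $A$, which does not disturb its polar factor.

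Apply (4.1) to $A\in\mathbb R^{n\times n}$, and let $d_k=|r_{kk}|$. Define a smoothed count of the $d_k$ near $t$, and a margin, by
$$g(t)=\sum_{k=1}^n\min\left\{\frac{d_k}t,\frac t{d_k}\right\},\qquad\gamma(t)=\frac1\delta\left(\frac n{\max\{1,g(t)\}}\right)^\theta. \tag{4.5}$$
With $\Lambda=2n/\delta$ we have $1/\delta\le\gamma(t)<\Lambda$. If $1/\lambda\le t'/t\le\lambda$, then
$$g(t')\le\lambda g(t),\qquad\gamma(t')\le\lambda^\theta\gamma(t). \tag{4.6}$$
Since $(21/\delta)^\theta\le1/\delta$, we also have
$$\omega(j)\le\gamma(t)\quad\text{whenever } N\le7n\text{ and } j\ge\max\{1,g(t)\}. \tag{4.7}$$

Let $\mathcal B=\bigcup_k[d_k/\Lambda,\Lambda d_k]$. Start from $t_1=\max\mathcal B$, and write $\gamma_i=\gamma(t_i)$. While $t_i\ge\min\mathcal B$, define the next threshold as follows.

- *Regular step.* If $[t_i/\gamma_i^5,t_i]$ meets $\mathcal B$, set $t_{i+1}=t_i/\gamma_i^5$.
- *Jump.* Otherwise, let $t_{i+1}$ be the largest point of $\mathcal B$ below $t_i$.

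Let $t_r$ be the last threshold. Call $t$ *remote* if it differs from every $d_k$ by a factor of at least $\Lambda$. A remote point has $g(t)<1$. The points $t_1$ and $t_r$ are remote, and so is all of $[t_{i+1},t_i]$ for a jump. A jump therefore leaves $\gamma_i$ unchanged. By (4.6), both kinds of step satisfy
$$t_{i+1}\le t_i/\gamma_i^5,\qquad\gamma_{i+1}\le\gamma_i^{1+5\theta}. \tag{4.8}$$
Set $\alpha_i=\gamma_it_i$ and $\beta_i=t_i/\gamma_i$. Then
$$\alpha_{i+1}\le\gamma_i^{-2}\beta_i\le\delta^2\beta_i. \tag{4.9}$$

Next define the integers
$$n_i=\#\{k:d_k>\alpha_i\},\qquad m_i=\#\{k:\beta_i\le d_k\le\alpha_i\},\qquad g_i=\lfloor g(t_i)\rfloor,$$
$$\mu_i=m_i+4g_i,\qquad s_i=\sum_{h<i}\mu_h,\qquad k_i=s_i+n_i+m_i+2g_i, \tag{4.10}$$
and the padded matrix
$$\widetilde A=\operatorname{diag}(A,\ t_1I_{\mu_1},\dots,t_rI_{\mu_r}). \tag{4.11}$$

By (4.9), $\sum m_i\le n$. Consecutive thresholds differ by a factor of at least $10^{10}$, so each $d_k$ contributes at most $1.01$ to $\sum_ig(t_i)$. Hence $\widetilde A$ has order $N\le7n$. The $k_i$ are nondecreasing. At a remote threshold $m_i=g_i=0$, so $k_1=0$, $k_r=N$, and $k_{i+1}=k_i$ at every jump.

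Apply (4.1) to $\widetilde A$ with a new $G$. From now on, $\widetilde A=QRV^T$ denotes the result.

LEMMA 4.2. *With probability at least $1-8\delta$, the triples $(k_i,\alpha_i,\beta_i)$ are separated cuts of $R$.*

*Proof.* Assume that the conclusions of Lemma 4.1 hold in both applications. By (4.7), $\omega(j)\le\gamma_i$ for $j\ge g_i+1$ in each of them. Let $\nu$ be the number of singular values of $A$ that exceed $t_i$.

If $k\le\nu-g_i$, then (4.3) with $b=\nu$ gives $d_k>\beta_i$. If $k\ge\nu+g_i+1$, then (4.3) with $a=\nu+1$ gives $d_k\le\alpha_i$. Therefore
$$n_i-g_i\le\nu\le n_i+m_i+g_i. \tag{4.12}$$

Now put $a=\nu+s_i+1$ and $b=\nu+s_i+\mu_i$. The matrix $\widetilde A$ has exactly $a-1$ singular values greater than $t_i$, and at least $b$ that are no smaller than $t_i$. By (4.10) and (4.12),
$$(k_i+1)-a\ge g_i,\qquad b-k_i\ge g_i.$$
The first inequality of (4.2), with $k=k_i+1$, gives $\|R(I-P_{k_i})\|\le\gamma_it_i$. The second, with $k=k_i$, gives $\|P_{k_i}R^{-1}\|\le\gamma_i/t_i$. These bounds are trivial when $k_i=N$ and $k_i=0$, respectively. Separation is (4.9). ∎

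### 4.3. Heavy and light blocks.

Consider a nonempty diagonal block of $R_o$, $R_e$, or $R_a$. Jumps do not change $k_i$, so the block lies between cuts $i$ and $h\in\{i+1,i+2\}$ that are joined by regular steps. Let $B$ be the block divided by $\alpha_i$, let $m$ be its order, and let $\gamma=\gamma_i$. We call $B$ *heavy* if $\gamma<\delta^{-2}$ and *light* otherwise.

LEMMA 4.3. *If $B$ is light, then $m\le3n\gamma^{-495}$. If the conclusion of Lemma 4.2 holds, the singular values of every block $B$ lie in $[\gamma^{-18},1]$.*

*Proof.* For $i\le a\le h$, (4.8) and the definition of a regular step give $\gamma_a\le\gamma^2$ and $t_a\ge\gamma^{-15}t_i$. Hence $\beta_h\ge\gamma^{-17}t_i=\gamma^{-18}\alpha_i$, which proves the second claim.

Let $M=n_h+m_h-n_i$ be the number of $d_k$ in $[\beta_h,\alpha_i]$. Each contributes at least $\gamma^{-17}$ to $g(t_i)$, so $M\le\gamma^{17}g(t_i)$. By (4.6), $g_a\le\gamma^{15}g(t_i)$. Therefore
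$$m=k_h-k_i\le\sum_{a=i}^{h-1}(m_a+4g_a)+M+2g_h\le2M+10\gamma^{15}g(t_i)\le3\gamma^{17}g(t_i).$$
By (4.5), $g(t_i)\le n(\delta\gamma)^{-1024}$. For a light block $\delta\gamma\ge\gamma^{1/2}$, so $g(t_i)\le n\gamma^{-512}$. ∎

## 5. A QR-based implementation.

### 5.1. All light blocks at once.

The polar factor of a light block can be approximated by a polynomial whose degree is a small power of $n/m$. The powers of a matrix can be read from the inverse of a larger triangular matrix, a classical device [6]. Used separately for each block, it would multiply the total order by the degree. We avoid this by letting the blocks share rows and columns. The arrangement is the layered graph with unique paths that comes from a strictly convex set of directions, as in Behrend [3] and Hesse [11].

LEMMA 5.1. *Let $p\ge1$. Given $p^6$ matrices of order $m$ and norm at most 1, one can form, by copying their entries, a strictly upper triangular matrix $L$ of order $(p+1)p^5m$ with the following properties. The powers $M^0,\dots,M^p$ of each given matrix $M$ are blocks of $(I-L)^{-1}$ in known positions, and $\|(I-L)^{-1}\|\le(p+1)^p$.*

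*Proof.* Let $\Gamma=\mathbb Z_{p^2}\times\mathbb Z_{p^3}$, and let $v_a=(a,a^2)$ for $0\le a<p$. Label the given matrices $M_{x,a}$, with $x\in\Gamma$. Index the block rows and columns of $L$ by pairs $(j,x)\in\{0,\dots,p\}\times\Gamma$, ordered by $j$. For $0\le j<p$, place $M_{x,a}$ in position
$$\big((j,\,x+jv_a),\ (j+1,\,x+(j+1)v_a)\big).$$
A position determines $j$, $a$, and $x$, so there are no conflicts. All other blocks are zero.

The block of $(I-L)^{-1}=\sum_{j=0}^pL^j$ in position $((0,x),(j,x+jv_a))$ is a sum over sequences $a_1,\dots,a_j$ with $\sum v_{a_i}=jv_a$ in $\Gamma$. As integer vectors, both sides lie in $[0,p^2)\times[0,p^3)$, so they are equal. Hence $\sum(a_i-a)^2=0$. Only the constant sequence contributes, and the block is $M_{x,a}^j$.

For fixed $a$, each block row and column contains at most one of the $M_{x,a}$. Thus $\|L\|\le p$ and $\|(I-L)^{-1}\|\le\sum_{j=0}^pp^j\le(p+1)^p$. ∎

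LEMMA 5.2. *Suppose that the conclusion of Lemma 4.2 holds. The polar factors of all light blocks can be computed to error $\delta$ with one QR decomposition, three products, and $O(n^2)$ scalar operations. No matrix involved has more than $182n$ rows or columns.*

*Proof.* The blocks have total order at most $3N\le21n$. One block diagonal product forms $M=I-B^TB$ for all light $B$, and $\|M\|\le1$. Border each $M$ with zeros so that its order is a power of two, $\bar m<2m$, and set $p=\lfloor(n/\bar m)^{1/12}\rfloor$. Lemma 4.3 gives $\bar m\le n\gamma^{-494}$, so $p+1>\gamma^{41}$.

The coefficients $\zeta_j=4^{-j}\binom{2j}j$ of the series for $(1-y)^{-1/2}$ decrease from $\zeta_0=1$. Hence, for $\gamma^{-18}\le x\le1$,
$$0\le1-x\sum_{j=0}^p\zeta_j(1-x^2)^j\le(1-x^2)^{p+1}\le e^{-\gamma}\le\delta^2.$$
It follows that
$$\Big\|\operatorname{polar}(B)-B\sum_{j=0}^p\zeta_jM^j\Big\|\le\delta^2. \tag{5.1}$$

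For each value of $\bar m$, divide the matrices into batches of $p^6$, completing the last batch with zero matrices. Lemma 5.1 turns a batch into a matrix $I-L$ of order at most $2p^6\bar m$. The full batches have total order at most $2\sum\bar m\le84n$. The one incomplete batch for a given $\bar m$ has order at most $2\sqrt{n\bar m}$, and these orders sum to less than $7n$.

Let $T$ be the direct sum of all the matrices $I-L$. Its order is at most $91n$, and $\|T^{-1}\|\le\tau=(n+1)^n$. Apply (2.2) to $T$ with $c=\tau^2/\delta$. The SVD of $T$ shows that $cQ_2Q_1^T=(c^{-2}I+T^TT)^{-1}T^T$ differs from $T^{-1}$ by at most $\tau^3/c^2=\delta^2/\tau$.

We thus obtain each sum in (5.1) with error at most $(p+1)\delta^2/\tau\le\delta^2$. Forming it takes $O(p\bar m^2)=O(n\bar m)$ operations, or $O(n^2)$ for all blocks. A last block diagonal product multiplies the sums by the matrices $B$. The total error in each block is at most $2\delta^2\le\delta$. ∎

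### 5.2. The algorithm.

For real $A$ the method is as follows.

**Split QDWH algorithm:**

1. Set $\delta=\epsilon/100$ and $k_*=\lceil\log_3(11\ln^2(1/\delta))\rceil$.
2. Apply (4.1) to $A$. Compute the thresholds and the integers (4.10).
3. Apply (4.1) to the padded matrix (4.11), giving $\widetilde A=QRV^T$.
4. Form the scaled diagonal blocks of $R_o$, $R_e$, and $R_a$.
5. Run $k_*$ QDWH steps with $\ell_0=\delta^{36}$ on the direct sum of the heavy blocks.
6. Treat the light blocks by Lemma 5.2.
7. Assemble the results into approximate polar factors $\widehat U_o,\widehat U_e,\widehat U_a$ of $R_o,R_e,R_a$.
8. Return the leading $n\times n$ block $\widehat U$ of $Q(\widehat U_o+\widehat U_e-\widehat U_a)V^T$.

A complex $A$ is first replaced by the real matrix $\begin{bmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{bmatrix}$. If $W$ is the output for this matrix, we return $\widehat U=\frac12(W_{11}+W_{22})+\frac{\mathrm i}2(W_{21}-W_{12})$.

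THEOREM 5.3. *Let $A\in\mathbb C^{n\times n}$ be nonsingular and let $0<\epsilon<1$. In exact arithmetic, the split QDWH algorithm returns $\widehat U$ with*
$$\|\widehat U-U\|\le\epsilon$$
*with probability at least $1-\epsilon$. It takes*
$$k_*=\left\lceil\log_3\big(11\ln^2(100/\epsilon)\big)\right\rceil$$
*QDWH steps. Apart from these, it uses at most five QR decompositions without pivoting, 31 matrix products, and $O(n^2)$ scalar operations. No matrix has more than $400n$ rows or columns. The implied constant is independent of $A$ and $\epsilon$.*

*Proof.* Let $A$ be real. With probability at least $1-8\delta>1-\epsilon$, the conclusion of Lemma 4.2 holds. By Lemma 4.3, the heavy blocks then have their singular values in $[\delta^{36},1]$. Since $\delta\le1/100$,
$$\frac2{\pi^2}\ln(4\delta^{-36})\ln(8/\delta)\le11\ln^2(1/\delta)\le3^{k_*}.$$
Theorem 2.1 shows that step 5 has error at most $\delta$, and Lemma 5.2 gives the same bound for step 6. By Theorem 3.2,
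$$\|\operatorname{polar}(R)-(\widehat U_o+\widehat U_e-\widehat U_a)\|\le67\delta<\epsilon.$$
The error bound follows because $Q\operatorname{polar}(R)V^T=\operatorname{polar}(\widetilde A)=\operatorname{diag}(U,I)$.

Steps 2 and 3 each use two decompositions and 13 products. Step 6 uses one decomposition and three products, and step 8 uses two products. The largest matrix occurs in step 6.

It remains to bound the work on the thresholds. Each of the $n$ intervals forming $\mathcal B$ has endpoint ratio $\Lambda^2$, so it meets $O(\log2n)$ regular steps. Every jump is followed by a regular step. Hence $r=O(n\log2n)$. After sorting the $d_k$ and forming partial sums of $d_k$ and $1/d_k$, each threshold and its integers cost $O(\log2n)$ operations by binary search. The power $\theta$ takes ten square roots. This work is $O(n^2)$ in all.

For complex $A$, the polar factor of the real representation is the real representation of $U$. The real representation of $\widehat U$ is $(W+JWJ^T)/2$, where $J=\begin{bmatrix}0&-I\\I&0\end{bmatrix}$, and this averaging does not increase the error. The dimensions double, to at most $364n$. ∎

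*Remark* 1. For $\epsilon=10^{-16}$ we have $11\ln^2(10^{18})<18900<3^9$. Nine QDWH steps, and 14 QR decompositions in all, therefore suffice for every nonsingular matrix. By Proposition 2.2, no fixed number of steps suffices with scalar weights.

*Remark* 2. A rectangular matrix of full column rank is reduced to the square case by one more QR decomposition and one more product.

*Remark* 3. The constants were chosen to keep the proofs short. Forming the power in (4.1) is not viable in ordinary floating point arithmetic, and for $\kappa_2(A)\le10^{16}$ the original QDWH iteration is much cheaper.

## 6. Optimality.

We now show that the dependence on $\epsilon$ in Theorem 5.3 cannot be improved by more than a constant factor. The bound applies to all algorithms in our model, and not only to rational iterations. Renegar [17] proved a bound of the same order for polynomial zeros in a model without square roots. Our argument is a quantitative version of the classical proof that angles cannot be trisected.

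THEOREM 6.1. *There is a constant $c>0$ such that the following holds for all sufficiently small $\epsilon$. Suppose that an algorithm performs at most $T$ scalar operations and may use arbitrary real constants. Suppose that, for each Hermitian $A\in\mathbb C^{3\times3}$ with $\kappa_2(A)\le4$, it approximates $U$ to error $\epsilon$ with probability at least $1/2$. Then $T\ge c\ln\ln(1/\epsilon)$.*

*Proof.* For $w=e^{\mathrm i\varphi}$ with $|\varphi|<\pi/4$, let
$$A(w)=\begin{bmatrix}0&1&\bar w\\1&0&1\\w&1&0\end{bmatrix},\qquad z=e^{\mathrm i\varphi/3}.$$
The eigenvalues are $2\cos((\varphi+2\pi j)/3)$, $j=0,1,2$, so $\kappa_2(A(w))<4$. Exactly one is positive, with unit eigenvector $v=(1,z,z^2)^T/\sqrt3$. Hence $U=2vv^H-I$ and $u_{21}=2z/3$. By Fubini's theorem, we can fix the random numbers so that the algorithm succeeds on at least half of the arc of values $w$.

The inputs are constants, $(w+1/w)/2$, and $\pm(w-1/w)/(2\mathrm i)$. Subdivide the arc after each operation so that, on each open subarc, every number computed so far is analytic in $w$ and vanishes identically or nowhere. Comparisons then have constant outcomes on each subarc.

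On one subarc, the computed functions lie in a tower of at most $T$ quadratic extensions of $\mathbb C(w)$. Together with $z$, they are meromorphic on a compact Riemann surface with at most $3\cdot2^T$ sheets over the $w$-sphere. The number of poles divided by the number of sheets is subadditive under arithmetic operations and is halved by a square root. Each nonzero function therefore has $2^{O(T)}$ poles and zeros, and there are $2^{O(T^2)}$ subarcs in the end. On one of them the algorithm succeeds on a set $\mathcal E$ of measure at least $2^{-O(T^2)}$.

On this subarc let $y(w)$ be the computed value of $u_{21}$, and let $h=y-2z/3$. The bounds on sheets and poles give an irreducible relation $\sum_jp_j(w)h^j=0$ of degree at most $D=2^{O(T)}$ in each variable. The nonzero $p_j$ have at most $D(D+1)$ zeros in all.

For a suitable $\eta=2^{-O(T^2)}$, we can therefore choose $w_0\in\mathcal E$ and $\rho\in[1/2,1]$ so that the following curve $\mathcal C$ stays at distance at least $\eta$ from these zeros. It consists of the segment from $w_0$ to $\rho w_0$ and the circle $|w|=\rho$. The admissible choices have positive measure, so we may also avoid the finitely many branch points and poles.

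Continue $h$ along the segment and then repeatedly around the circle. The Galois closure of a tower of quadratic extensions has degree a power of two, so $y$ returns to its value after $2^s$ turns for some $s$. Meanwhile $z$ is multiplied by a primitive cube root of unity. Thus $h$ changes by $(2/3)\rho^{1/3}\sqrt3>0.9$ in modulus, and $|h|>0.45$ somewhere on the path. In particular $h\not\equiv0$, so $p_0\not\equiv0$ and $h$ has no zero on the path.

On $\mathcal C$, each nonzero $|p_j(w)|$ is within a factor $K=(1+2/\eta)^D$ of $|p_j(w_0)|$. At each point, the two largest terms $|p_jh^j|$ are within a factor $D$ of each other, because the terms sum to zero. Hence $\ln|h|$ is within $\ln(DK^2)$ of one of the at most $(D+1)^2$ fixed numbers
$$\frac{\ln|p_{j'}(w_0)/p_j(w_0)|}{j-j'},\qquad j\ne j'.$$
Being continuous, $\ln|h|$ varies along the path by at most $2(D+1)^2\ln(DK^2)=2^{O(T)}$. Since $|h(w_0)|\le\epsilon$, we obtain $\ln(0.45/\epsilon)\le2^{O(T)}$. ∎

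For $n=3$, a QR decomposition or a product of order $O(n)$ takes $O(1)$ scalar operations. Consider methods built from such matrix operations, with $O(n^2)$ scalar operations for each. Theorems 5.3 and 6.1 show that the least number of matrix operations sufficient for all nonsingular matrices is $\Theta(\log\log(1/\epsilon))$.

## 7. Conclusion.

In exact arithmetic, a fixed amount of randomized preprocessing makes the number of Halley steps independent of both the condition number and the dimension. The resulting bound has optimal order in the tolerance among bounds valid for all $n$. We do not know whether a deterministic method attains it, or whether fewer operations suffice when $n$ is large relative to $1/\epsilon$. It is also open whether the method has a numerically stable form with modest constants.

## Appendix A: Proof of Lemma 3.1.

Put $k_0=0$, $k_{r+1}=N$, $\beta_0=\infty$, and $\alpha_{r+1}=0$. For $0\le i\le r$, let
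$$\Pi_i=P_{k_{i+1}}-P_{k_i},\qquad\mathcal I_i=\mathcal I\cap[\alpha_{i+1}/\delta,\ \delta\beta_i].$$
Set $\Pi_i=0$ for other $i$. The sets $\mathcal I_i$ partition $\mathcal I$. Write $F=F_R$ and $F'=F_{R'}$. For $t\in\mathcal I_i$, we divide the rows of $F'-F$ according to
$$I=\Pi_i+(I-P_{k_{i+1}})+P_{k_i}.$$

### A.1 Rows in the block.

Let $Y=tR^{-T}+R/t$, so that $F=Y^{-1}$. Then $F'=(Y')^{-1}$, where $Y'$ is $Y$ split at the cuts, and $F'$ commutes with $\Pi_i$. Hence
$$\Pi_i(F'-F)=F'Z(t)F,\qquad Z(t)=\Pi_i(Y-Y').$$
By triangularity,
$$Z(t)=\Pi_i\big(tR^{-T}P_{k_i}+R(I-P_{k_{i+1}})/t\big),$$
so $\|Z(t)\|\le t/\beta_i+\alpha_{i+1}/t\le2\delta$.

Since $\int_0^\infty\phi(\sigma/t)^2\,dt/t=1/2$, unit vectors $x$ and $y$ satisfy
$$\int_0^\infty\|F(t)x\|^2\,\frac{dt}t=\int_0^\infty\|F'(t)^Ty\|^2\,\frac{dt}t=\frac12.$$
By the Cauchy–Schwarz inequality, $\|\int_{\mathcal I}F'ZF\,dt/t\|\le\delta$.

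### A.2 Rows after the block.

We bound the contributions of $F$ and $F'$ separately. Write $R=UH$. For $i<r$, put $\tau_i=\alpha_{i+1}/\delta$ and
$$f_i(\sigma)=\int_{\mathcal I_i}\phi(\sigma/t)\,\frac{dt}t\le\arctan(\sigma/\tau_i).$$
Apart from the orthogonal factor $U^T$, the contribution of $F$ is
$$\sum_{i<r}(I-P_{k_{i+1}})f_i(H)=\sum_{j\ge1}S_j,\qquad S_j=\sum_{i<r}\Pi_{i+j}f_i(H).$$

For $i+j\le r$, separation gives $\|H\Pi_{i+j}\|\le\alpha_{i+j}\le\delta^{2j-1}\tau_i$. Take $s=1-1/\ln(1/\delta)$, so that $1/2\le s<1$ and $\delta^s=e\delta$. By (1.3),
$$\|\Pi_{i+j}(H/\tau_i)^s\|\le(e\delta)^{2j-1}.$$
For fixed $j$, the projectors $\Pi_{i+j}$ have mutually orthogonal ranges. A unit vector $x$ therefore satisfies
$$\|S_jx\|^2\le(e\delta)^{4j-2}\sum_i\|(H/\tau_i)^{-s}f_i(H)x\|^2\le(e\delta)^{4j-2}\sup_{\sigma>0}\sum_i\psi(\sigma/\tau_i),$$
where $\psi(\xi)=\xi^{-2s}\arctan^2\xi$.

We have $\psi(\xi)\le\xi^{2-2s}$ for $\xi\le1$, and $\psi(\xi)\le(\pi^2/4)\xi^{-(2-2s)}$ for $\xi\ge1$. Consecutive $\tau_i$ differ by a factor of at least $\delta^{-2}$, and $(\delta^{-2})^{2-2s}=e^4$. The last sum is thus at most $(1+\pi^2/4)/(1-e^{-4})<4$. It follows that
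$$\sum_{j\ge1}\|S_j\|\le\frac{2e\delta}{1-e^2\delta^2}\le6\delta.$$
The cuts are also cuts of $R'$, so the same bound holds for $F'$.

### A.3 Rows before the block.

For $i\ge1$, put $\tau_i'=\delta\beta_i$ and define $f_i$ by the same integral. Then $f_i(\sigma)\le\arctan(\tau_i'/\sigma)$ and $P_{k_i}=\sum_{j\ge1}\Pi_{i-j}$. For $j\le i$,
$$\|H^{-1}\Pi_{i-j}\|\le\|P_{k_{i-j+1}}R^{-1}\|\le1/\beta_{i-j+1}\le\delta^{2j-1}/\tau_i'.$$
The argument of A.2, with $\tau_i'H^{-1}$ in place of $H/\tau_i$, gives $6\delta$ for each of $F$ and $F'$. The three parts sum to at most $\delta+12\delta+12\delta=25\delta$. ∎
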